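# On the Minimax Residual of Inexact Running Fixed-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact running Krasnosel'skiĭ–Mann method tracks fixed points of time-varying non-expansive maps on a Euclidean ball of radius $M$ with mean-square residual $O(M^2/T+M\sigma+Me)$. Here $T$ is the horizon, $\sigma$ bounds the drift of a fixed point, and $e$ bounds the evaluation error. This paper asks how far an online algorithm that evaluates each map once can improve on this bound. In a fixed dimension $m$, and for total drift $\sigma T\le e$, the minimax mean-square residual is shown to be

$$\frac{M^2}{T}+e^2+Me\,T^{-\frac1{m-1}}+Me\Big(\frac{M}{eT}\Big)^{\frac2{m-4}}$$

up to constants and logarithmic factors. The third term is present only for $m\ge4$, and the fourth only for $m\ge7$. The lower bound covers randomized algorithms, uses only projected gradient steps, and extends to larger drift. For larger drift the upper bound is less precise, but it still identifies the dimensions in which the Krasnosel'skiĭ–Mann bound is optimal up to a constant.

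## I. Introduction and Problem Formulation

Many first-order methods are Krasnosel'skiĭ–Mann (KM) iterations of a non-expansive map. When the problem data change during the run, each step uses a new map, which is often known only approximately. Let $\mathcal D=\{x\in\mathbb R^m:\|x\|\le M\}$, with the Euclidean norm. Let $\mathsf T_t:\mathcal D\to\mathcal D$ be non-expansive, with approximation $\hat{\mathsf T}_t$. Building on [2], Dall'Anese, Simonetto and Bernstein [1] analyzed the *inexact running KM method*

$$x_{t+1}=(1-\alpha_t)x_t+\alpha_t\hat{\mathsf T}_t(x_t).\tag{1}$$

Suppose that the errors are at most $e\le M$ and that some sequence of fixed points moves by at most $\sigma\le M$ per step. The maps may otherwise change arbitrarily. For $\alpha_t=1/2$ and $x_1=0$, [1, Th. 1] gives

$$\frac1T\sum_{t=1}^T\|x_t-\mathsf T_t(x_t)\|^2\le\frac{4M^2}{T}+20M\sigma+9Me.\tag{2}$$

The last term allows an error $e$ to cause a residual of order $\sqrt{Me}$, even when all the maps share a fixed point. This paper investigates whether that amplification can be avoided by a different algorithm.

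For a single map, inexact KM rates appear in [3], and a dual Halpern iteration reaches residual $O(M/T+e\ln T)$ [4]. For time-varying problems, lower bounds and tight examples are available under strong convexity or contractivity [5]–[7]. With exact feedback, the optimal dependence on the path length for smooth convex costs is treated in [8], and low-regret cutting-plane methods in [9]. These results do not determine whether the term $Me$ in (2) is necessary.

It turns out that, for small drift and up to logarithms, $Me$ can always be replaced by $e^2$ if and only if $m\le3$. From dimension four on, errors can hide the fixed point within a hyperplane, which then has to be searched. From dimension seven on, the boundary of the searched region creates a second cost: rare large residuals penalize an algorithm that approaches it. A matching upper bound shows that there is no third obstruction when $\sigma T\le e$. With larger drift, and for small $e/M$, the bound (2) is optimal exactly when $m$ is at least of order $\ln\big(e/(\sigma+M/T)\big)$.

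Several classical ideas are used. Hiding a solution in a packing goes back to [10], and the lower bound $M^2/T+M\sigma$ is an elementary argument of the kind in [8]. Measuring progress by an independence number is borrowed from learning with feedback graphs [11]. Lemma 2 below is an anisotropic, error-tolerant version of the cap count of [12], [13], proved with Minty's change of variables [14].

## II. Inexact Online Algorithms

Fix integers $m,T\ge1$ and scalars $0<e\le M$ and $0\le\sigma\le M$. An *instance* is a sequence $(\mathsf T_t,\hat{\mathsf T}_t)_{t\le T}$ of pairs of self-maps of $\mathcal D$ satisfying the following conditions, taken from [1].

**Assumption 1 (Drift).** Each $\mathsf T_t$ is non-expansive, and there are points $x_t^\star=\mathsf T_t(x_t^\star)$ with $\|x_{t+1}^\star-x_t^\star\|\le\sigma$.

**Assumption 2 (Error).** For all $t$ and $x\in\mathcal D$, $\|\hat{\mathsf T}_t(x)-\mathsf T_t(x)\|\le e$.

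An *online algorithm* knows $m,T,M,e,\sigma$. At time $t$ it selects $x_t\in\mathcal D$, possibly at random, and then receives $y_t=\hat{\mathsf T}_t(x_t)$. The instance is fixed before the run. The minimax residual is

$$\mathcal R:=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\frac1T\sum_{t=1}^T\|x_t-\mathsf T_t(x_t)\|^2 .$$

By scaling, all constructions and proofs take $M=1$. Constants that depend only on $m$ are denoted by $C_m$.

The main upper bound comes from an elimination method. Let $m\ge3$ and $\varepsilon:=7e\le1$, and let $Z$ be a maximal $e$-separated subset of $(1-e)\mathcal D$. Then $|Z|\le(3/e)^m$. A candidate $z\in Z$ *survives* the response $y$ to the query $x$ if

$$\|y-z\|\le\|x-z\|+\varepsilon.\tag{3}$$

For nonempty $S\subseteq Z$, define $K(S):=\operatorname{conv}S+e\mathcal D\subseteq\mathcal D$ and

$$\Phi(S):=\ln|S|+\ln\frac{\operatorname{vol}K(S)}{\operatorname{vol}(e\mathcal D)}\in[0,\,2m\ln(3/e)].$$

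Given a parameter $\rho\in[\varepsilon,1]$, put $h_0:=4m\sqrt{\varepsilon\rho}$ and

$$W:=1+\varepsilon\rho^{2-m}+V,\qquad V:=\begin{cases}0,&m\le5,\\ \ln(1/\rho),&m=6,\\ \rho^{(6-m)/2},&m\ge7.\end{cases}$$

**Lemma 1.** For every nonempty $S\subseteq Z$ there is a query $x\in\mathcal D$ with the following property. If $y\in\mathcal D$, $\|x-y\|\ge h_0$, and the set $S'\subseteq S$ of survivors is nonempty, then

$$\|x-y\|^2\le C_mW\big(\Phi(S)-\Phi(S')\big).\tag{4}$$

*Proof.* See Appendix B.

The method starts from $S_1=Z$. At time $t$ it queries the point that Lemma 1 assigns to $S_t$, and it keeps the survivors as $S_{t+1}$. Its storage is exponential in $m$; its purpose is to establish what the observations permit.

## III. Minimax Residual

Define $\omega:=1/T+\sigma/M$ and

$$\Psi_m(\tau):=M^2\tau+e^2+\mathbf 1_{\{m\ge4\}}\,Me\,\tau^{\frac1{m-1}}+\mathbf 1_{\{m\ge7\}}\,Me\Big(\frac{M\tau}{e}\Big)^{\frac2{m-4}},$$

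where a term is omitted when its indicator vanishes.

**Theorem 1.** There is an absolute constant $c>0$ such that $\mathcal R\ge c\,\Psi_m(\omega)$ for all parameters allowed in Section II.

*Proof.* See Appendix A.

**Theorem 2.** Suppose that $\sigma T\le e$. Let $\Lambda=\ln(3T)$ if $m\ne6$, and $\Lambda=\ln^2(3T)$ if $m=6$. Then a deterministic online algorithm has mean-square residual at most $C_m\Psi_m(\Lambda/T)$ on every instance. In particular,

$$c\,\Psi_m(1/T)\le\mathcal R\le C_m\Lambda\,\Psi_m(1/T).$$

*Proof.* See Appendix C.

Theorem 2 includes every sequence of maps with a common fixed point. The next result removes the restriction on the total drift and has constants independent of the dimension.

**Theorem 3.** Let $\kappa:=e/(\sigma+M/T)$. There are absolute constants $c,C>0$ such that:

(i) if $\kappa\le1$, then $cM^2\omega\le\mathcal R\le CM^2\omega$;

(ii) if $\kappa\ge1$, then

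$$c\big(e^2+Me\,\kappa^{-6/m}\big)\le\mathcal R\le C\big(e^2+Me\,\kappa^{-1/(m+2)}\big).$$

*Proof.* See Appendix D.

The right-hand side of (2) has order $M^2\omega$ in case (i) and $Me$ in case (ii). The following is therefore immediate.

**Corollary 1.** Along any sequence of parameters, the ratio of $\mathcal R$ to the right-hand side of (2) tends to zero if and only if $e/M\to0$ and $(\ln\kappa)/m\to+\infty$.

**Remark 1.** In the range $e/T<\sigma<e$, the bounds above need not match in a fixed dimension. Whether $\Psi_m(\omega)$ is also the correct order there is left open.

## IV. Examples of Worst-Case Maps

For a closed proper convex function $f$, write $\mathsf P[f]:=\operatorname{proj}_{\mathcal D}\circ\operatorname{prox}_f$. This map is non-expansive and fixes every global minimizer of $f$ that lies in $\mathcal D$. It is the projected gradient step, with unit step size, for the Moreau envelope of $f$, which is convex with a 1-Lipschitz gradient [15]. All maps used for Theorem 1 have this form, so the theorem applies to the running gradient setting of [1, Sec. IV-A].

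If $g$ is convex and finite and $\theta\in\mathbb R^m$, then

$$\big\|\mathsf P[g+e\|\cdot-\theta\|](x)-\mathsf P[g](x)\big\|\le e.\tag{5}$$

Indeed, the optimality condition gives $\operatorname{prox}_{g+e\|\cdot-\theta\|}(x)=\operatorname{prox}_g(x-v)$ for some $\|v\|\le e$.

Let $n:=\lceil1/\omega\rceil$. Since $\omega\le2$, one has $n\le3/\omega$. Consider a finite set $\Theta\subset\mathcal D$, pairwise disjoint sets $U_\theta$ for $\theta\in\Theta$, and a random label $\xi$ with finitely many values. Some values, of total probability $q$, are called *revealing*. A family of self-maps $\mathsf T^\theta_\xi,\hat{\mathsf T}^\theta_\xi,\mathsf N_\xi$ of $\mathcal D$ is *$\ell$-hard* if:

(a) $\mathsf T^\theta_\xi$ is non-expansive, fixes $\theta$, and is uniformly within $e$ of $\hat{\mathsf T}^\theta_\xi$;

(b) $\hat{\mathsf T}^\theta_\xi(x)=\mathsf N_\xi(x)$, unless $\xi$ is revealing and $x\in U_\theta$;

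(c) $\mathbb E\|x-\mathsf N_\xi(x)\|^2\ge\ell$ for every $x\in\mathcal D$;

(d) $|\Theta|\ge2(1+qn)$.

Both examples use a unit vector $a$, the hyperplane $H=a^\perp$, a scale $\rho\in[e,1]$, and $h:=\sqrt{e\rho}$. Thus $e\le h\le\rho$.

### A. A fixed point hidden in a hyperplane

Let $\Theta$ be a maximal subset of $\mathcal D\cap H$ with mutual distances greater than $6\rho$. Let $U_\theta$ be the closed ball of radius $3\rho$ around $\theta$. The label $\xi=\pm1$ is uniform and always revealing. Set

$$g_\xi(x):=\max\{0,\ h^2-\xi h\langle a,x\rangle\},\qquad \mathsf N_\xi:=\mathsf P[g_\xi],$$

$$\mathsf T^\theta_\xi:=\mathsf P\big[\max\{g_\xi+e\|\cdot-\theta\|,\ h^2\}\big].$$

Let $\hat{\mathsf T}^\theta_\xi$ equal $\mathsf T^\theta_\xi$ on $U_\theta$ and $\mathsf N_\xi$ elsewhere.

**Proposition 1.** If $m\ge4$ and $\rho=\omega^{1/(m-1)}/18\ge e$, this family is $(e\rho/8)$-hard.

*Proof.* See Appendix E.

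### B. A fixed point hidden on the boundary

Take a maximal subset of the unit ball of $\mathbb R^{m-2}$ with mutual distances greater than $5\sqrt\rho$. Lift it to a hemisphere of the unit sphere of $H$ to obtain $\Theta$; lifting does not decrease distances. Let

$$U_\theta:=\{x\ne0:\langle x/\|x\|,\theta\rangle>1-3\rho\}.$$

The only revealing label is $0$, and it has probability $q=e/(2\rho)$. The labels $\pm1$ share the remaining probability equally.

Let $\mathsf N_0$ be the projection onto $B:=(1-3\rho)\mathcal D$. Let $\mathsf T^\theta_0=\hat{\mathsf T}^\theta_0$ be the projection onto $\operatorname{conv}(B\cup\{\theta\})$. For $\xi=\pm1$, set

$$g_\xi(x):=\max\big\{e\operatorname{dist}(x,(1-\rho)\mathcal D),\ h^2-\xi h\langle a,x\rangle\big\},$$

$$\mathsf N_\xi=\hat{\mathsf T}^\theta_\xi:=\mathsf P[g_\xi],\qquad\mathsf T^\theta_\xi:=\mathsf P[g_\xi+e\|\cdot-\theta\|].$$

Interior queries suffer frequent small residuals that carry no information about $\theta$. Queries near the boundary suffer rare large residuals, each of which tests at most one candidate.

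**Proposition 2.** If $m\ge7$, $\kappa\ge1$ and $\rho=\kappa^{-2/(m-4)}/625\ge e$, this family is $(e\rho/4)$-hard.

*Proof.* See Appendix E.

### C. Observing the entire inexact map

For deterministic algorithms, these obstructions persist with unlimited evaluations of past maps.

**Proposition 3.** Let $\sigma=0$, and suppose that the entire map $\hat{\mathsf T}_t$ is revealed after $x_t$ is selected.

(i) Every deterministic algorithm has worst-case mean-square residual at least $c\,\Psi_m(1/T)$, with $c>0$ absolute.

(ii) A randomized algorithm has expected mean-square residual at most $16e^2+4mM^2\ln(3M/e)/T$.

*Proof.* See Appendix F.

## V. Illustrative Rates

Fix $m$ and $\beta\in(0,1)$, and take $\sigma=0$ and $e=MT^{-\beta}$. The bound (2) is then of order $M^2T^{-\beta}$. Theorems 1 and 2 give $\mathcal R=M^2T^{-\gamma+o(1)}$, with $\gamma$ as follows.

| Dimension | Range of $\beta$ | Optimal exponent $\gamma$ |
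|---|---|---|
| $m\le3$ | all | $\min\{2\beta,1\}$ |
| $m\ge4$ | $\beta\le\frac1{m-1}$ | $2\beta$ |
| $4\le m\le6$ | $\beta\ge\frac1{m-1}$ | $\min\{\beta+\frac1{m-1},1\}$ |
| $m\ge7$ | $\frac1{m-1}\le\beta\le\frac{m+2}{2m-2}$ | $\beta+\frac1{m-1}$ |
| $m\ge7$ | $\beta\ge\frac{m+2}{2m-2}$ | $\beta+\frac{2(1-\beta)}{m-4}$ |

Each of the four terms of $\Psi_m$ is thus dominant in some regime.

## Appendix

Write $h_t:=\|x_t-y_t\|$ for the observed residual. By Assumption 2,

$$\tfrac12h_t^2-e^2\le\|x_t-\mathsf T_t(x_t)\|^2\le2h_t^2+2e^2.\tag{6}$$

### A. Proof of Theorem 1

It suffices to bound the expected residual on a random instance drawn before the run.

Divide time into periods of length $5n$, and call the first $n$ steps of each period *active*. At least $T/5$ steps are active, and at least $T\omega/15$ periods begin. During the active steps of a period, all maps fix a point $\theta$ drawn afresh for that period. During the other steps both maps are the identity, and $x_t^\star$ moves to the next $\theta$.

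This respects Assumption 1. If a second period begins, then $T>5/\omega$. Hence $\sigma>4\omega/5$ and $4n\sigma>2=\operatorname{diam}\mathcal D$.

*The first two terms.* In active steps, let both maps be constant with value $\theta=\pm a$, with a uniform sign. The first step of each period has expected squared residual at least 1, so $\mathcal R\ge\omega/15$.

Next take, for all $t$, $\hat{\mathsf T}_t\equiv0$ and $\mathsf T_t\equiv\pm ea$, with a single uniform sign. The observations are independent of the sign, so $\mathcal R\ge e^2$.

*Hard families.* Given an $\ell$-hard family, draw $\theta$ uniformly from $\Theta$ and use independent labels $\xi_t$ in the active steps. Condition on the algorithm's random seed and on all earlier periods. Let $x_t^0$ be the queries that the algorithm would make in the current period if its responses came from $\mathsf N_{\xi_t}$. These queries do not depend on $\theta$.

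Call $\theta'\in\Theta$ *tested* at an active time $t$ if $x_t^0\in U_{\theta'}$, or if $x_s^0\in U_{\theta'}$ at an earlier step $s$ of the period with $\xi_s$ revealing. Since the sets $U_{\theta'}$ are disjoint, the expected number of tested points is at most $1+qn$. By (d), $\theta$ is untested with probability at least $1/2$.

On this event, (b) and induction give $x_t=x_t^0$ and $y_t=\mathsf N_{\xi_t}(x_t^0)$. The event and $x_t^0$ are determined by $\theta$ and the earlier labels, so (c) yields $\mathbb Eh_t^2\ge\ell/2$. By (6), $\mathcal R\ge\ell/20-e^2$. Together with $\mathcal R\ge e^2$, this gives $\mathcal R\ge\ell/40$.

Propositions 1 and 2 now supply the last two terms of $\Psi_m(\omega)$, with absolute constants. If the required $\rho$ is smaller than $e$, the corresponding term is already $O(e^2)$. If $\kappa<1$, the fourth term is at most $\omega$. Averaging the four bounds completes the proof. ∎

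### B. Proof of Lemma 1

Here and in Appendix C, $\lesssim$ hides constants that depend only on the dimension. The following packing estimate is needed.

**Lemma 2.** Let $k\ge2$, $A,b>0$, $0<r_l\le r$ for $l\le k$, and $0\le\eta\le1/(2\sqrt k)$. Let $z_i\in\mathbb R^k$ and unit vectors $u_i\in\mathbb R^k$, $i\in I$, have coordinates satisfying $|z_{i,l}|\le r_l$ and $r_l|u_{i,l}|\le A$. If

$$\langle u_i,z_i-z_j\rangle\ge b-\eta\|z_i-z_j\|\qquad\text{for all } i\ne j,$$

then $|I|\lesssim\big(1+\sqrt{A/b}+r\eta/b\big)^{k-1}$.

*Proof.* Each $u_i$ has a coordinate of magnitude at least $k^{-1/2}$. At the cost of a factor $2k$, and after permuting and reflecting coordinates, assume that $u_{i,k}\ge k^{-1/2}$ for all $i$.

Write $z_i=(z_i',\zeta_i)$ and $u_i/u_{i,k}=(p_i,1)$. Then $\|p_i\|\le\sqrt k$ and $|p_{i,l}|\le\sqrt kA/r_l$. Let $\Delta$ denote the value at $i$ minus the value at $j$. The hypothesis for $(i,j)$ and $(j,i)$ shows that both

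$$\langle p_i,\Delta z'\rangle+\Delta\zeta\qquad\text{and}\qquad-\langle p_j,\Delta z'\rangle-\Delta\zeta$$

are at least $b-\sqrt k\eta\|\Delta z\|$. Hence $|\Delta\zeta|\le\sqrt k\|\Delta z'\|+\|\Delta z\|/2$, which gives $\|\Delta z\|\le4\sqrt k\|\Delta z'\|$. Adding the two inequalities, with $\eta':=8k\eta$, yields

$$2b\le\sum_{l<k}\big(\Delta p_l\,\Delta z_l+\eta'|\Delta z_l|\big).\tag{7}$$

For $l<k$, define

$$\mu_l:=\frac A{r_l^2}+\frac{k\eta'^2}{b},\qquad\delta_l:=\sqrt{\frac{\mu_lb}{k}}\ge\eta',\qquad v_{i,l}:=p_{i,l}+\mu_lz_{i,l}.$$

If $|\Delta v_l|\le\delta_l$, then the $l$-th summand of (7) is at most

$$2\delta_l|\Delta z_l|-\mu_l|\Delta z_l|^2\le\delta_l^2/\mu_l=b/k.$$

By (7), this cannot hold for every $l<k$. The vectors $v_i$ therefore lie in distinct cells of a grid with side lengths $\delta_l$.

Finally, $|v_{i,l}|\le(\sqrt k+1)\mu_lr_l$. The number of grid intervals needed in coordinate $l$ is thus

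$$\lesssim1+r_l\sqrt{\mu_l/b}\lesssim1+\sqrt{A/b}+r\eta/b.$$

Multiplying over $l<k$ proves the lemma. ∎

The proof of Lemma 1 has four steps.

*Step 1: responses that reduce the volume.* Write a response as $y=x-hu$, with $\|u\|=1$ and $h_0\le h\le2$. Put $\eta:=\varepsilon/h$ and $\eta_0:=\varepsilon/h_0$. Then

$$e\le\eta\le\eta_0\le\frac1{4m},\qquad5\rho\eta\le\frac h8.\tag{8}$$

Squaring (3) shows that every survivor $z$ satisfies

$$\langle u,x-z\rangle\ge\frac h2-\frac{\varepsilon^2}{2h}-\eta\|x-z\|\ge\frac{3h}8-\eta\|x-z\|.\tag{9}$$

By John's theorem [16], there are a point $o$ and a positive definite matrix $G$ with

$$o+\tfrac1mG\mathcal D\subseteq K(S)\subseteq o+G\mathcal D.$$

Choose orthonormal coordinates in which $G=\operatorname{diag}(r_1,\dots,r_m)$ and $r_1\ge\dots\ge r_m$. Since $K(S)\subseteq\mathcal D$, one has $o\in\mathcal D$ and $r_1\le m$. Call the response *central* if

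$$\langle u,x-o\rangle+3\eta\le\|Gu\|/(2m).$$

After a central response, (8) and (9) place $K(S')$ in the half-space $\{v:\langle u,v-o\rangle\le\|Gu\|/(2m)\}$. The part of the inner ellipsoid outside this half-space contains the interior of a translate of $G\mathcal D/(4m)$. Thus $\Phi$ decreases by at least $(4m)^{-m}$, and (4) holds provided that $C_m\ge4(4m)^m$.

If $r_m\ge6m\eta_0$, every response to $x=o$ with $h\ge h_0$ is central, and the lemma follows. Assume from now on that

$$r_m<6m\eta_0.\tag{10}$$

*Step 2: queries near the candidates.* For $z\in S$, let $x_z:=(z+\rho o)/(1+\rho)\in\mathcal D$. Note that $z-x_z=\rho(x_z-o)$.

Suppose, for a contradiction, that each $x_z$ has a response $(h_z,u_z,\eta_z)$ violating (4). This response is not central. It eliminates fewer than $|S|h_z^2/(C_mW)$ candidates, because the decrease of $\ln|S|$ is at least the fraction eliminated.

If $z'$ survives this response, then non-centrality, (9) and $\|z-x_z\|\le2\rho$ give

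$$\begin{aligned}\langle u_z,z-z'\rangle&=\rho\langle u_z,x_z-o\rangle+\langle u_z,x_z-z'\rangle\\&\ge\frac{\rho\|Gu_z\|}{2m}+\frac{3h_z}8-5\rho\eta_z-\eta_z\|z-z'\|.\end{aligned}$$

By (8), it follows that

$$\langle u_z,z-z'\rangle\ge b_z-\eta_z\|z-z'\|,\qquad b_z:=\frac{h_z}4+\frac{\rho\|Gu_z\|}{2m}\in(0,1].\tag{11}$$

In particular, $z$ itself is eliminated.

*Step 3: candidates that survive one another's responses.* Partition $S$ into classes indexed by powers of two $(h,b)$, according to $h\le h_z<2h$ and $b\le b_z<2b$. A nonempty class has $h>h_0/2$ and $h/8<b\le1$. Within it,

$$\eta_z\le\min\{\varepsilon/h,\eta_0\},\qquad\|Gu_z\|\le A:=\min\{m,4mb/\rho\}.$$

Thus $\sqrt{A/b}\lesssim Q_b:=\max\{b,\rho\}^{-1/2}$, and $Q_b\ge1$.

Call a subset of a class *independent* if each member survives the responses assigned to all the other members. Let $P(h,b)$ be the largest size of such a subset. By (11), Lemma 2 applies to the points $z-o$ and gives

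$$P(h,b)\lesssim Q_b^{m-1}+\Big(\frac\varepsilon{hb}\Big)^{m-1}.\tag{12}$$

When $b\ge28m\eta_0$, one dimension can be removed. Let $\tilde z$ and $\tilde u_z$ consist of the first $m-1$ coordinates of $G^{-1}(z-o)$ and $Gu_z$. By (10) and (11), distinct members of an independent set satisfy

$$\langle\tilde u_z,\tilde z-\tilde z'\rangle\ge b-2\eta_0-12m\eta_0\ge b/2.$$

If the set has at least two members, then $0<\|\tilde u_z\|\le A$. Normalize these vectors and apply Lemma 2 in dimension $m-1$, with all coordinate bounds equal to 1, margin $b/(2A)$, and $\eta=0$. This gives

$$P(h,b)\lesssim Q_b^{m-2}\qquad\text{if }b\ge28m\eta_0.\tag{13}$$

Use (13) where it applies and (12) elsewhere. Summing the geometric series in $h<8b$ for the terms containing $Q_b$, and in $b>h/8$ for the remaining term, one obtains

$$\sum_{h,b}h^2P(h,b)\lesssim\sum_{b\le1}b^2Q_b^{m-2}+\sum_{b\le\min\{1,28m\eta_0\}}b^2Q_b^{m-1}+\sum_{h>h_0/2}\varepsilon^{m-1}h^{4-2m}.$$

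These three dyadic sums are bounded as follows.

- The first is $\lesssim\rho^{(6-m)/2}+\sum_{\rho<b\le1}b^{(6-m)/2}\lesssim1+V$.
- For $m\le4$, the second is at most $\sum_{b\le1}b^{(5-m)/2}\lesssim1$. For $m\ge5$, it is $\lesssim\eta_0^2\rho^{-(m-1)/2}\le\varepsilon\rho^{-(m+1)/2}\le\varepsilon\rho^{2-m}$.
- Since $m\ge3$, the third is $\lesssim\varepsilon^{m-1}h_0^{4-2m}\lesssim\varepsilon\rho^{2-m}$.

Hence $\sum_{h,b}h^2P(h,b)\le C_m'W$, where $C_m'$ does not depend on the choice of $C_m$.

*Step 4: counting.* Consider a nonempty class with $N$ members. Join two members when the response assigned to one eliminates the other. Each response eliminates at most $d:=4h^2|S|/(C_mW)$ candidates, including its own. The graph therefore has average degree at most $2(d-1)$.

By Turán's theorem, a graph with $N$ vertices and average degree $\bar d$ has an independent set of size at least $N/(\bar d+1)$. Thus $N\le2dP(h,b)$. Summing over the classes gives

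$$|S|\le\frac{8|S|}{C_mW}\sum_{h,b}h^2P(h,b)\le\frac{8C_m'}{C_m}|S|.$$

This is impossible when $C_m>8C_m'$. Hence some $x_z$ has the required property. ∎

### C. Proof of Theorem 2

If $e>1/7$, the trivial bound 4 suffices. If $e\le1/T$, then (2) suffices. Assume therefore that $1/T<e\le1/7$.

One may also assume that $m\ge3$. For $m\le2$, regard $\mathcal D$ as a section of the three-dimensional ball, with orthogonal projection $\Pi$. Run the three-dimensional method on $\hat{\mathsf T}_t\circ\Pi$ and play $\Pi x_t$. Projecting does not increase the residual.

Some $z^\star\in Z$ lies within $2e$ of $x_1^\star$. Since $\sigma T\le e$, it lies within $3e$ of every $x_t^\star$. Consequently,

$$\|y_t-z^\star\|\le\|\mathsf T_t(x_t)-x_t^\star\|+4e\le\|x_t-x_t^\star\|+4e\le\|x_t-z^\star\|+7e.$$

So $z^\star$ always survives, and the elimination method is well defined.

The potential $\Phi(S_t)$ never increases. Summing (4) over the steps with $h_t\ge h_0$ and using (6) gives

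$$\frac1T\sum_{t=1}^T\|x_t-\mathsf T_t(x_t)\|^2\lesssim e\rho+\tau W,\qquad\tau:=\frac{\ln(3T)}T.\tag{14}$$

Choose $\rho=\min\{1,\bar\rho\}$, where

$$\bar\rho:=\max\Big\{\varepsilon,\ \tau^{1/(m-1)},\ \mathbf 1_{\{m\ge7\}}(\tau/e)^{2/(m-4)}\Big\}.$$

If $\bar\rho>1$, then $W\le3$. Otherwise $\tau\varepsilon\rho^{2-m}\le\varepsilon\rho$, and $\tau V\le e\rho$ for $m\ge7$. For $m=6$, one has $V\le\ln T$.

In every case the right-hand side of (14) is $\lesssim e\bar\rho+\Lambda/T\lesssim\Psi_m(\Lambda/T)$. For $m=3$, the last step uses $e\sqrt\tau\le e^2+\tau$. The two-sided bound follows from Theorem 1 and $\Psi_m(\Lambda/T)\le\Lambda\Psi_m(1/T)$. ∎

### D. Proof of Theorem 3

Part (i) follows from (2) and Theorem 1. The lower bound in (ii) also follows from Theorem 1: for $m\le6$ use $\omega=e/\kappa\ge e\kappa^{-6/m}$, and for $m\ge7$ use $2/(m-4)\le6/m$.

For the upper bound, let $\rho:=\max\{e,3\kappa^{-1/(m+2)}\}\le3$. Cover $\mathcal D$ by at most $(3/\rho)^m$ balls of radius $\rho$. Double their radii and intersect them with $\mathcal D$ to obtain *cells*. Divide time into blocks of length $\lceil\rho/\omega\rceil$. Within a block, the path of $x_t^\star$ has length at most $\rho$, so some cell contains all of it.

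In each block, visit the cells in a fixed order. In the current cell, start anywhere and let $x_{t+1}$ be the projection of $(x_t+y_t)/2$ onto the cell. Move to the next cell as soon as the $k$ steps of the visit satisfy

$$\sum h_t^2>96\rho^2+18k\rho e.\tag{15}$$

Suppose that the current cell contains the path, and put $d_t:=\|x_t-x_t^\star\|\le4\rho$. The parallelogram identity gives

$$\|x_{t+1}-x_t^\star\|^2\le\tfrac12d_t^2+\tfrac12(d_t+e)^2-\tfrac14h_t^2\le d_t^2+\tfrac92\rho e-\tfrac14h_t^2.$$

Within the block, one also has

$$d_{t+1}^2\le\|x_{t+1}-x_t^\star\|^2+8\rho\|x_{t+1}^\star-x_t^\star\|.$$

Summing yields $\frac14\sum h_t^2\le16\rho^2+8\rho^2+\frac92k\rho e$. Thus (15) never occurs in this cell, and no cell is visited twice in a block.

A visit of $k$ steps contributes at most $96\rho^2+18k\rho e+4$ to $\sum h_t^2$. There are at most $T\omega/\rho+1\le4T\omega/\rho$ blocks. Hence, with absolute constants,

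$$\frac1T\sum_th_t^2\le18\rho e+C\omega(3/\rho)^{m+1}\le18\rho e+Ce\,\kappa^{-1/(m+2)}.$$

The result follows from (6). ∎

### E. Proof of Propositions 1 and 2

*Proposition 1.* The sets $U_\theta$ are disjoint, and (b) holds by definition. The balls of radius $6\rho$ around $\Theta$ cover $\mathcal D\cap H$. Comparing volumes gives

$$|\Theta|\ge(6\rho)^{1-m}=3^{m-1}/\omega\ge9n,$$

which proves (d).

For (a), put $F:=g_\xi+e\|\cdot-\theta\|$. Since $F(\theta)=h^2$, the point $\theta$ minimizes $\max\{F,h^2\}$. Let $x\notin U_\theta$ and $p:=\operatorname{prox}_F(x)$. Then $\|p-x\|\le h+e\le2\rho$, so $\|p-\theta\|>\rho$ and $F(p)>h^2$. The function $\max\{F,h^2\}$ dominates $F$ and agrees with it at $p$, so its proximal point at $x$ is also $p$. Now (5) gives the error bound outside $U_\theta$. On $U_\theta$ there is no error.

For (c), with probability at least $1/2$ one has $\xi\langle a,x\rangle\le0$. In that case the piece $h^2-\xi h\langle a,\cdot\rangle$ of $g_\xi$ is active at $p=x+\xi ha$, so $p=\operatorname{prox}_{g_\xi}(x)$. Since $\|p\|^2\le1+h^2$, projection onto $\mathcal D$ moves $p$ by at most $h^2/2\le h/2$. The residual is therefore at least $h/2$, and (c) holds with $\ell=e\rho/8$.

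*Proposition 2.* If $x\in U_\theta$, then $\|x/\|x\|-\theta\|<\sqrt{6\rho}$. Since $2\sqrt6<5$, the sets $U_\theta$ are disjoint. The volume bound gives

$$|\Theta|\ge(25\rho)^{-(m-2)/2}=\frac{5^{m-4}\kappa}{25\rho}\ge\frac{5\kappa}\rho.$$

As $qn\le3\kappa/(2\rho)$, this proves (d).

Property (a) is clear for the label 0. For $\xi=\pm1$, the triangle inequality gives

$$g_\xi(x)+e\|x-\theta\|\ge e\operatorname{dist}(\theta,(1-\rho)\mathcal D)=e\rho=g_\xi(\theta).$$

Thus $\theta$ is a minimizer, and (5) completes (a).

For (b), only the label 0 and points $x\notin B\cup U_\theta$ need checking. The half-space $\{v:\langle x/\|x\|,v\rangle\le1-3\rho\}$ contains $B$ and $\theta$. The projection of $x$ onto it lies in $B$. This point is therefore both $\mathsf N_0(x)$ and $\hat{\mathsf T}^\theta_0(x)$.

For (c), if $\|x\|>1-2\rho$, the label 0 contributes at least $q\rho^2=e\rho/2$. Otherwise, with probability at least $1/4$ the label is a sign with $\xi\langle a,x\rangle\le0$. Then $p=x+\xi ha$ lies in $(1-\rho)\mathcal D$, and the affine piece of $g_\xi$ is active there. Hence $\mathsf N_\xi(x)=p$, and the squared residual is $e\rho$. ∎

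### F. Proof of Proposition 3

(i) The arguments of Appendix A for the terms $1/T$ and $e^2$ apply unchanged. For the other terms, it suffices to treat the parameter ranges of Propositions 1 and 2, with $n=T$. Since the algorithm is deterministic, one may choose $\hat{\mathsf T}_t$ after $x_t$ and select $\theta$ at the end.

In the setting of Proposition 1, choose a sign $\xi$ with $\xi\langle a,x_t\rangle\le0$ and reveal $\mathsf P[g_t]$, where

$$g_t(x):=\max\{e\|x-x_t\|,\ h^2-\xi h\langle a,x\rangle\}.$$

The proximal point at $x_t$ has the form $x_t+\lambda\xi a$, since an orthogonal displacement increases the proximal objective. Along this line the objective has derivative $\lambda-h<0$ for $0<\lambda<h/2$. As $g_t$ is $h$-Lipschitz, it follows that $h/2\le\lambda\le h$. After projection, as in Appendix E, $h_t\ge\lambda/2\ge h/4$.

Since $|\Theta|>T$, some $\theta$ is farther than $3\rho$ from all queries. Then $g_t(\theta)=e\|\theta-x_t\|$, and the triangle inequality shows that $\theta$ minimizes every $g_t+e\|\cdot-\theta\|$. By (5), the maps $\mathsf T_t=\mathsf P[g_t+e\|\cdot-\theta\|]$ complete an instance.

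In the setting of Proposition 2, if $\|x_t\|\le1-2\rho$, reveal $\mathsf N_\xi$ with the same choice of sign. This gives $h_t^2=e\rho$, and the exact map is taken to be $\mathsf T^\theta_\xi$. Otherwise reveal the exact projection onto

$$\{v\in\mathcal D:\langle x_t/\|x_t\|,v\rangle\le1-3\rho\}.$$

This gives $h_t^2\ge\rho^2\ge e\rho$ and fixes all but at most one point of $\Theta$. After $\lceil qT\rceil<|\Theta|$ such projections, use the identity. Some $\theta$ is fixed by all the projections, and $\sum_th_t^2\ge\min\{Te\rho,qT\rho^2\}=Te\rho/2$. In both settings, conclude with (6) as in Appendix A.

(ii) Take an $e$-net of $\mathcal D$ with at most $(3/e)^m$ points. Draw $x_t$ uniformly from those net points $z$ for which $\|z-\hat{\mathsf T}_s(z)\|\le3e$ for all $s<t$. A net point within $e$ of the common fixed point is never removed.

The probability that $h_t>3e$ is the fraction of points removed at time $t$. These fractions sum to at most $m\ln(3/e)$. Such a step has squared residual at most 4, and every other step has squared residual at most $16e^2$. ∎
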